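# Limits of Convex Constraints for Tracking with Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Herbster and Warmuth (2001) obtain shifting bounds for on-line regression with the square loss by projecting the hypothesis onto a convex set after each trial. For instances in $\{-1,1\}^n$ and predictors of 1-norm at most one, their bound for gradient descent is linear in $n$, while their bound for exponentiated gradient is logarithmic. We ask whether a better constraint set, combined with a kernel, can close this gap. The known lower bounds for kernel algorithms do not apply, because a projection leaves the span of the instances.

For real outcomes the answer is no. Let $n$ be a power of two. With any feature map, any closed convex constraint set, any start vector in that set and any constant learning rate, gradient descent pays $\Omega(n)$ per unit of shifting, even on noise-free sequences. For outcomes in $\{-1,1\}$ the answer is yes. If the number of trials is known, a simplex of very high dimension gives gradient descent the shifting bound of exponentiated gradient up to constant factors. If the outcome is a fixed signed coordinate of the instance, a polytope in $4n$ dimensions already gives total loss $O(\log n)$.

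**Keywords:** on-line learning, shifting, projection, kernels, sparse predictors, lower bounds

## 1. Introduction

We work in the on-line model of regression. On trial $t=1,\dots,\ell$ an algorithm $A$ is shown an instance $x_t$ and predicts a number $\hat y_t$. It is then told the outcome $y_t$ and loses $(y_t-\hat y_t)^2$. We write $L(A,S)$ for its total loss on the sequence $S$ of examples. A *schedule* $U=\langle u_1,\dots,u_\ell\rangle$ of linear predictors has loss and total shift

$$L(U,S)=\sum_{t=1}^{\ell}(y_t-u_t\cdot x_t)^2,\qquad V_p(U)=\sum_{t=1}^{\ell-1}\|u_t-u_{t+1}\|_p .$$

Our main case has $x_t\in\{-1,1\}^n$ and $\|u_t\|_1\le1$. There a *shifting bound* is a guarantee

$$L(A,S)\le c_1L(U,S)+c_2V_1(U)+c_3\qquad\text{for all }S\text{ and }U. \tag{1}$$

A *static bound* is the same guarantee for constant schedules.

Herbster and Warmuth (2001) prove shifting bounds by following each update with a projection onto a convex *constraint set*. Their constrained gradient descent algorithm (C-GD) projects onto a ball and attains $c_2,c_3=O(n)$. Their constrained exponentiated gradient algorithm (C-EG) attains $c_2,c_3=O(\log n)$. They also note that C-GD can be used with a kernel, and that other convex sets can encode prior knowledge at no cost in the static bound. We determine how much these two freedoms can improve the bounds of C-GD. The answer depends on the set of outcomes, as Figure 1 shows.

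| Outcomes | Quantity | Best C-GD | Theorem |
|---|---|---|---|
| real, noise-free | loss for a fixed predictor, start vector $0$ | $\Theta(n)$ | 9(a) |
| real, noise-free | coefficient $c_2$ | $\Theta(n)$ | 9(b) |
| a fixed signed coordinate | total loss | at most $10\ln(2n)$ | 5 |
| arbitrary in $\{-1,1\}$, with $\ell$ known | $c_2$ and $c_3$, with $c_1=11/2$ | $O(\log n)$ | 11 |

*Figure 1: C-GD optimized over feature maps, constraint sets and constant learning rates. The lower bounds take $n$ to be a power of two.*

We also treat an arbitrary symmetric comparison class on $N$ instances. If C-GD started at zero has a static bound for all real outcomes, then a ball and a new kernel give the same additive term up to a factor $O(\log N)$ (Theorem 12).

Linear lower bounds for additive updates go back to Kivinen, Warmuth and Auer (1997). Warmuth and Vishwanathan (2005) proved such a bound for every feature map, using Hadamard matrices, and Dereziński and Warmuth (2014) treated other losses. These results require the hypothesis to be a linear combination of past instances. The bounds of Warmuth, Kotłowski and Amid (2021) use rotation invariance or low rank. A projection can destroy all of these properties. Indeed, Warmuth and Vishwanathan observed that simplex constraints alone can make the rank of the weight space grow exponentially.

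Lower bounds for Euclidean methods in prescribed geometries were given by Levy and Duchi (2019) and by Gupta, Moondra and Singh (2026). In our setting the designer of the algorithm chooses both the space and the set. In return, we fix the gradient descent update, whereas the span bounds allow arbitrary coefficients. On the positive side, Amid and Warmuth (2020) obtain logarithmic bounds for gradient descent through a nonlinear reparameterization. Our predictions remain linear in the weights.

Section 2 defines the algorithms and develops our main tool. Section 3 proves the general lower bound, and Section 4 gives the constructions for binary outcomes. Section 5 applies both to shifting bounds.

## 2. Constrained gradient descent with a feature map

**Definition 1** *A C-GD algorithm on an instance set $\mathcal X$ is given by a map $\phi$ from $\mathcal X$ into a real Hilbert space, a closed convex set $\Gamma$ in that space, a start vector $w_1\in\Gamma$, and a learning rate $\eta>0$. Write $w(x)=w\cdot\phi(x)$. The algorithm predicts $w_t(x_t)$ and updates by*

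$$w_{t+1}=P_\Gamma\big(w_t+2\eta\,e_t\,\phi(x_t)\big),\qquad e_t=y_t-w_t(x_t),$$

*where $P_\Gamma$ maps a point to the nearest point of $\Gamma$.*

No bound is assumed on the dimension, on $\Gamma$, or on $\eta\|\phi(x)\|^2$. Multiplying $\phi$ by $\sqrt{2\eta}$ and dividing $\Gamma$ and $w_1$ by the same number leaves all predictions unchanged. We therefore take $2\eta=1$ unless we say otherwise.

### Properties of the update

Let $d_t=w_{t+1}-w_t$. We define the *slack* at $v\in\Gamma$ and the *overshoot* of trial $t$ by

$$\sigma_t(v)=\big(e_t\phi(x_t)-d_t\big)\cdot(w_{t+1}-v),\qquad I_t=e_t\big(w_{t+1}(x_t)-y_t\big)-\tfrac12\|d_t\|^2 .$$

**Lemma 2** *For every $v\in\Gamma$,*

$$0\le\sigma_t(v)=e_t\big(y_t-v(x_t)\big)+I_t+\tfrac12\|w_t-v\|^2-\tfrac12\|w_{t+1}-v\|^2. \tag{2}$$

*If $w_1=0$, then also*

$$\sum_{t=1}^T\sigma_t(0)+\tfrac12\|w_{T+1}\|^2=\sum_{t=1}^T(e_ty_t+I_t), \tag{3}$$

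$$d_t\cdot v\ge e_t\,v(x_t)-\sigma_t(0). \tag{4}$$

**Proof** The inequality $\sigma_t(v)\ge0$ is the optimality condition of the projection. The identity in (2) follows from

$$2d_t\cdot(w_{t+1}-v)=\|d_t\|^2+\|w_{t+1}-v\|^2-\|w_t-v\|^2.$$

Summing (2) at $v=0$ gives (3). Finally, $\sigma_t(v)=\sigma_t(0)-e_tv(x_t)+d_t\cdot v$, which gives (4). ■

Without a constraint, $I_t=e_t^2(\frac12\|\phi(x_t)\|^2-1)$. A positive overshoot then means that the learning rate is unstable. One might hope that a well-chosen constraint could damp this instability. The next lemma shows that it cannot.

**Lemma 3** *If the example of trial $t$ is repeated on trials $t+1,\dots,t+k$, then the loss on trials $t,\dots,t+k$ is at least $kI_t$.*

**Proof** For $t\le r<t+k$, trials $r$ and $r+1$ have the same example, so $I_r=-e_re_{r+1}-\frac12\|d_r\|^2$. Applying (2) on trial $r+1$ with $v=w_r$ gives

$$0\le I_{r+1}-I_r-\tfrac12\|w_{r+2}-w_r\|^2 .$$

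Hence $I_t\le I_r\le\frac12(e_r^2+e_{r+1}^2)$. Now sum over $r$. ■

The overshoot is analogous to the two-step energy used in period-two theorems for symmetric networks (Goles and Olivos, 1980; Marcus and Westervelt, 1989).

### An overview of the lower bound technique

Suppose that an algorithm has small loss on all noise-free sequences. By Lemma 3 it hardly ever overshoots, so by (3) it learns each target with a short hypothesis. All of these hypotheses lie in the same set $\Gamma$.

We then make a separate run with tiny outcomes. By (4), each step of this run must be correlated with every short hypothesis that predicts in the direction of the step. If the targets are nearly orthogonal, short vectors cannot supply that much correlation.

## 3. A lower bound for every constraint set

Let $\mathcal X$ have $N$ elements and let $f_1,\dots,f_M:\mathcal X\to\{-1,1\}$. Let $G$ be the $N\times M$ matrix with entries $f_j(x)$, let $\|G\|$ be its spectral norm, and put

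$$\Lambda=\frac{NM}{\|G\|^2}.$$

Each row of $G$ has norm $\sqrt M$, so $\Lambda\le N$. A sequence is *consistent with* a function $g$ if $y_t=g(x_t)$ for all $t$.

**Theorem 4** *Let $0<\delta\le1/100$, and let $A$ be a C-GD algorithm with $|w_1(x)|\le\delta$ for all $x\in\mathcal X$. Then $L(A,S)>\Lambda/100$ for some sequence $S$ with the following properties.*

1. *$S$ is consistent with one of the functions $\pm f_j$, or with a function bounded in absolute value by $2\delta$.*
2. *$S$ consists of at most $N$ examples followed by zero or more repetitions of the last one, and its length is at most $N^2/\delta^2$.*

We prove three claims and then combine them. Throughout, we suppose for a contradiction that every such sequence has loss at most $R=\Lambda/100$.

Let $p(x)=w_1(x)$. Subtracting $w_1$ from $\Gamma$ and $p(x_t)$ from each outcome leaves the errors unchanged, so we may take $w_1=0$. After this translation, call a sequence *admissible* if it has at most $N$ examples and is consistent either with some $\pm f_j-p$ or with a function bounded by $\delta$. Put

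$$\beta=\frac{\delta}{2\sqrt N}\le\frac1{200}.$$

An admissible sequence may be cut after any trial and extended by $k=\lceil N^2/(4\delta^2)\rceil$ repetitions. Lemma 3 therefore shows that on every trial of an admissible sequence

$$I_t\le R/k\le0.16\,\beta^2. \tag{5}$$

The first claim uses the norm-growth argument of Novikoff (1962).

**Claim 1** *For each $j$ there are $v_j^+,v_j^-\in\Gamma$ with $\|v_j^\pm\|^2\le7R$ and $\pm f_j(x)\,v_j^\pm(x)\ge2/3$ for all $x$.*

**Proof** Let $g=\pm f_j-p$. As long as some instance has $|g(x)-w_t(x)|>0.3$, present $(x,g(x))$. Since $0.09N>R$, this stops after $T<N$ trials. On each of them $|e_t|>0.3$, so (5) gives

$$e_ty_t+I_t\le1.01|e_t|+0.16\beta^2\le3.5\,e_t^2 .$$

By (3), $\|w_{T+1}\|^2\le7R$. All predictions of $w_{T+1}$ are within $0.31$ of $\pm f_j$, so we take $v_j^\pm=w_{T+1}$. ■

**Claim 2** *If $v\in\Gamma$ and $\frac12\|v\|^2\le(N-1)\beta^2$, then $|v(x)|\le\delta$ for all $x$.*

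**Proof** Run the algorithm on the single example $(x,y)$, where $y=\pm\delta/2$ has the sign of $v(x)$. By (2) and (5),

$$\frac\delta2|v(x)|\le\frac{\delta^2}4+I_1+\frac12\|v\|^2\le\frac{\delta^2}4+N\beta^2=\frac{\delta^2}2 .\qquad■$$

**Claim 3** *There is an admissible sequence that presents each instance once, has errors $e_t=0.9\beta s_t$ with $s_t\in\{-1,1\}$, and satisfies*

$$\sum_{t=1}^N\sigma_t(0)+\tfrac12\|w_{N+1}\|^2\le N\beta^2,\qquad\|d_t\|^2\le2\beta^2\ \text{ for all }t. \tag{6}$$

**Proof** List the instances in any order. On trial $t$ choose $s_t$ with $s_tw_t(x_t)\le0$, and set $y_t=w_t(x_t)+0.9\beta s_t$. We show by induction that $|y_t|\le\delta$ and $e_ty_t+I_t\le\beta^2$.

If this holds before trial $t$, then (3) gives $\frac12\|w_t\|^2\le(t-1)\beta^2$. Claim 2 then gives $|w_t(x_t)|\le\delta$. The two summands of $y_t$ have opposite signs, so $|y_t|\le\delta$. The first $t$ examples are thus admissible, and (5) yields

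$$e_ty_t+I_t\le e_t^2+I_t\le\beta^2.$$

The first part of (6) now follows from (3). For the second, (2) with $v=w_t$ gives $\frac12\|d_t\|^2\le e_t^2+I_t$. ■

**Proof of Theorem 4** Consider the run of Claim 3. Put

$$m_j=\tfrac12(v_j^++v_j^-),\qquad g_j=\tfrac12(v_j^+-v_j^-),\qquad D_j=\sum_{t=1}^Nf_j(x_t)s_td_t .$$

By the parallelogram law, $\|m_j\|^2+\|g_j\|^2\le7R$.

On trial $t$ apply (4) with $v=m_j+s_tf_j(x_t)g_j$. This vector is $v_j^+$ or $v_j^-$, and in both cases $s_tv(x_t)\ge2/3$. Summing over $t$ and using (6), we get for every $j$

$$w_{N+1}\cdot m_j+D_j\cdot g_j\ge0.6N\beta-N\beta^2\ge0.59N\beta. \tag{7}$$

We now average over the targets, as in the spectral bounds of Forster (2002) and Warmuth and Vishwanathan (2005). We have

$$\sum_j\|D_j\|^2\le\|G\|^2\sum_t\|d_t\|^2\le2N\beta^2\|G\|^2 ,$$

so some $j$ has $\|D_j\|^2\le2N^2\beta^2/\Lambda$. Also $\|w_{N+1}\|^2\le2N\beta^2\le2N^2\beta^2/\Lambda$. For this $j$ the Cauchy–Schwarz inequality bounds the left side of (7) by

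$$\sqrt{7R\cdot4N^2\beta^2/\Lambda}=\sqrt{0.28}\,N\beta<0.53N\beta .$$

This is a contradiction. ■

## 4. Constraint sets for binary outcomes

The small targets in Theorem 4 cannot be omitted. If all outcomes are $\pm1$ and all hypotheses in $\Gamma$ predict in $[-1,1]$, then no step can pass the outcome, however large the learning rate is. The projection can then select a face of $\Gamma$.

Our first construction uses this to imitate the Halving Algorithm (see Littlestone, 1988). Let $x\in\{-1,1\}^n$ and $m=2n$, and call the $m$ components of $(x,-x)$ *literals*. A hypothesis is a pair $(p,q)\in\mathbb R^m\times\mathbb R^m$. We set $\phi(x)=((x,-x),0)$, so that $q$ plays no part in the predictions. With $K=\sqrt m$, let

$$\Gamma=\Big\{(p,q):\ \sum_{i=1}^m p_i=1,\quad Kp_i\le q_i\le Kmp_i\ \text{ for all }i\Big\}.$$

**Theorem 5** *Run C-GD with this $\phi$ and $\Gamma$, with $\eta=m^3$, starting from $p_i=1/m$ and $q_i=K$. On every sequence whose outcomes equal a fixed literal, the total loss is at most $10\ln(2n)$.*

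**Proof** The inequalities say that each pair $(p_i,q_i)$ lies in the cone $C$ generated by $(1,K)$ and $(1,Km)$. Call a literal *live* if it has agreed with all outcomes so far. We show by induction that live literals have $(p_i,q_i)=(\omega,K)$ for a common $\omega\ge1/m$, and that all others have $q_i=Kp_i$.

Consider a trial, and let $\epsilon$ be the total $p$-weight of the wrong literals. The loss is $4\epsilon^2$. The gradient step adds $4\eta\epsilon$ to each correct $p_i$ and subtracts it from each wrong one. Let $\lambda\ge1$ and $\nu$ count the correct literals that are live and not live, respectively, and put

$$\mu=\frac{\epsilon}{\lambda+\nu/(m+1)}\le\epsilon .$$

Adding a common constant to all $p_i$ does not change the projection onto $\Gamma$. We may therefore take the two increments to be $\mu$ and $\mu-8\eta\epsilon$. Consider the following new pairs:

- $(0,0)$ for a wrong literal;
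- $\big(p_i+\frac{\mu}{m+1}\big)(1,K)$ for a correct literal that is not live;
- $(\omega+\mu,K)$ for a correct live literal.

Their first components are nonnegative and sum to one. In particular $\omega+\mu\le1$, so they form a point of $\Gamma$.

We check that each new pair is the projection onto $C$ of the incremented pair. For a wrong literal, $p_i\le\epsilon$ and $q_i\le Km\epsilon$. The inner product of the incremented pair with either generator of $C$ is thus at most $(2+m^3-8\eta)\epsilon\le0$, so it projects to the origin. In the second case the residual is a nonnegative multiple of $(K,-1)$, the outer normal of the active inequality. In the third case the residual is zero. Since $\Gamma\subseteq C^m$, this point is also the projection onto $\Gamma$, and the induction is complete.

Finally, $\lambda\omega\le1$ gives $\mu\ge\epsilon/(2\lambda)\ge\epsilon\omega/2$. So $\omega$ grows by a factor of at least $1+\epsilon/2\ge(3/2)^\epsilon$. As $\omega$ stays in $[1/m,1]$, the total loss is at most $4\sum_t\epsilon_t\le4\ln m/\ln(3/2)\le10\ln m$. ■

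The start vector predicts zero on every instance, so translating $\Gamma$ gives the same result with $w_1=0$.

With more dimensions, C-GD can imitate an arbitrary algorithm. Call a sequence of examples *reduced* if no two consecutive examples are equal. Any sequence becomes reduced when each run of equal examples is replaced by a single copy.

**Theorem 6** *Let $\mathcal X$ be finite, $\ell\ge1$ and $0<\epsilon<1$. Let $B$ be a deterministic algorithm that predicts $B(s,x)\in[-1,1]$ on instance $x$ after history $s$. There is a C-GD algorithm, with $w_1=0$ and with $\Gamma$ a simplex, that predicts as follows on trials $2\le t\le\ell$ of any sequence with outcomes in $\{-1,1\}$:*

$$\hat y_t=\begin{cases}y_{t-1}&\text{if }x_t=x_{t-1},\\(1-\epsilon)B(s,x_t)&\text{otherwise, where }s\text{ is the reduced history.}\end{cases}$$

**Proof** Take an orthonormal basis $\{b_s\}$ indexed by the reduced sequences. For an example $z$, let $s*z$ be $s$ with its last example deleted if that example is $z$, and let it be $sz$ otherwise. The map $s\mapsto s*z$ is an involution, so

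$$Q_zb_s=\tfrac12(b_s+b_{s*z})$$

defines an orthogonal projection. Put $q_\emptyset=b_\emptyset$, and $q_{sz}=Q_zq_s$ whenever $sz$ is reduced. Then $\|q_s\|\le1$. Moreover, $q_s$ equals $2^{-|s|}b_s$ plus a combination of basis vectors of shorter sequences, so the $q_s$ are linearly independent.

Let $v_s=\epsilon(q_s-q_\emptyset)$, and let $\Gamma$ be the convex hull of $\{v_s:|s|\le\ell\}$. By linear independence we can choose $\phi(x)$ so that, for $1\le|s|\le\ell$,

$$v_s(x)=\begin{cases}y&\text{if }s\text{ ends in }(x,y),\\(1-\epsilon)B(s,x)&\text{otherwise.}\end{cases}$$

It remains to show that the hypothesis is $v_s$ whenever the reduced history is $s$. This holds at the start, since $v_\emptyset=0$. Suppose the hypothesis is $v_s$ with $|s|<\ell$, and the example is $z=(x,y)$. If $s$ ends in $z$, the error $e$ is zero and nothing moves. Otherwise $ye\ge\epsilon$, and for every vertex $v_r$

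$$\big(v_s+e\phi(x)-v_{sz}\big)\cdot(v_r-v_{sz})=e\big(v_r(x)-y\big)+\epsilon^2(q_s-Q_zq_s)\cdot q_r .$$

If $r$ ends in $z$, both terms vanish, because $v_r(x)=y$ and $q_r$ lies in the range of $Q_z$. If not, then $yv_r(x)\le1-\epsilon$, so the first term is at most $-\epsilon^2$, while the second is at most $\epsilon^2$. The inner product is never positive, and hence $P_\Gamma(v_s+e\phi(x))=v_{sz}$. ■

## 5. Applications

We first recall the two upper bounds with which we compare.

**Lemma 7 (Herbster and Warmuth, 2001, Theorem 14)** *Suppose $\|\phi(x_t)\|<X$ for all $t$. Run C-GD from $0$ with $\eta=1/(4X^2)$ and with the origin-centered ball of radius $\gamma$. For every schedule $U$ in that ball, its loss is at most $2L(U,S)+2X^2\gamma^2+4X^2\gamma V_2(U)$.*

**Lemma 8 (Herbster and Warmuth, 2001, Theorem 16)** *Suppose each of the $d$ components of the instances lies in a fixed interval of length $X$, and let $0<\alpha\le1$. Tuned with $X$ and $\alpha$, C-EG has loss at most*

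$$\tfrac32L(U,S)+\tfrac32X^2\big[\ln d+\tfrac12\ln(d/\alpha)V_1(U)\big]$$

*for every schedule $U$ of probability vectors whose components are at least $\alpha/d$.*

Let $x_t\in\{-1,1\}^n$ and $\|u_t\|_1\le1$. Lemma 7 gives (1) with $c_2,c_3=O(n)$. To use Lemma 8, map $x$ to $(2x,-2x)$ and map $u$ to

$$\tfrac12(u^+,u^-)+\frac{1-\|u\|_1/2}{2n}(1,\dots,1),$$

where $u^+$ and $u^-$ are the positive and negative parts of $u$. This preserves predictions and does not increase $V_1$. With $d=2n$, $X=4$ and $\alpha=1/2$ we obtain

$$L(\text{C-EG},S)\le\tfrac32L(U,S)+12\big(2+V_1(U)\big)\ln(4n). \tag{8}$$

**Theorem 9** *Let $n$ be a power of two, and let $A$ be any C-GD algorithm on $\{-1,1\}^n$.*

*(a) If $w_1=0$, there is a sequence $S$ of $O(n^3)$ examples, consistent with a linear predictor of 1-norm at most one, such that $L(A,S)>n/100$.*

*(b) For any $w_1\in\Gamma$ and every integer $k\ge1$, there are a sequence $S$ of $O(kn^4)$ examples and a schedule $U$ with*

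$$L(U,S)=0,\qquad V_1(U)\le2k,\qquad L(A,S)>kn/100 .$$

*Each $u_t$ has at most one nonzero component and $\|u_t\|_1\le1$. Hence any bound (1) for $A$, with constants independent of $\ell$, has $c_2\ge n/200$.*

**Proof** Let $\mathcal X$ be the set of rows of an $n\times n$ Hadamard matrix $H$, and let $f_j(x)$ be the $j$th component of $x$. Then $\Lambda=n$.

For (a), apply Theorem 4 with $\delta=1/(100\sqrt n)$. The targets $\pm f_j$ are given by signed unit vectors. A function $g$ bounded by $2\delta$ is given by $u=H^\top g/n$, and $\|u\|_1\le\sqrt n\|u\|_2=\|g\|_2\le1/50$.

For (b), let $\delta=1/(100n)$ and play $k$ rounds. Begin each round by presenting examples $(x,0)$ with $x\in\mathcal X$ and $|w_t(x)|>\delta$, using the predictor $0$. End the round if its loss exceeds $n/100$. Otherwise, after $O(n^3)$ trials no such $x$ remains. We then finish the round with the sequence given by Theorem 4 for the current hypothesis. In both cases the round costs more than $n/100$.

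If that sequence is consistent with $\pm f_j$, use the corresponding signed unit vector as the predictor. If its outcomes are bounded by $2\delta$, use $u_t=(y_tx_{t,1},0,\dots,0)$. By property 2 of Theorem 4, this passes through at most $n$ successive values, each of norm at most $2\delta$. In either case the path from $0$ through the round and back to $0$ has length at most $2$. ■

Decreasing the learning rate does not help.

**Corollary 10** *The conclusion $c_2\ge n/200$ also holds if trial $t$ uses a rate $\eta_t>0$ determined by the earlier trials, provided that $\eta_1\ge\eta_2\ge\cdots$.*

**Proof** In each round, apply Theorem 4 as though the current rate would stay fixed. The planned run and the actual run start at the same point of $\Gamma$, whose predictions on $\mathcal X$ lie in $[-1,1]$. They see the same $O(n^4)$ examples, with outcomes in $[-1,1]$.

Let $\Phi=\max_x\|\phi(x)\|$. Since $P_\Gamma$ is nonexpansive, a trial with error $e$ changes each prediction by at most $2\eta_1\Phi^2|e|$. The errors of both runs are therefore bounded in terms of $n$, $\eta_1$ and $\Phi$. If the rate drops by $\tau$ in total during the round, the distance $\Delta_t$ between the two hypotheses satisfies

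$$\Delta_{t+1}\le(1+2\eta_1\Phi^2)\Delta_t+2\tau\Phi|e_t|.$$

So the two losses differ by at most $C\tau$, where $C$ depends only on $n$, $\eta_1$ and $\Phi$. The drops sum to at most $\eta_1$, and the loss over $k$ rounds is at least $kn/100-C\eta_1$. Let $k\to\infty$. ■

For binary outcomes, in contrast, C-GD can match (8).

**Theorem 11** *For all $n$ and $\ell$ there is a C-GD algorithm $A$ with $w_1=0$ such that*

$$L(A,S)\le\tfrac{11}2L(U,S)+15\big(2+V_1(U)\big)\ln(4n)$$

*for every sequence $S$ of at most $\ell$ examples from $\{-1,1\}^n\times\{-1,1\}$ and every schedule with $\|u_t\|_1\le1$.*

**Proof** Apply Theorem 6 with $\epsilon=1/(4\ell)$. Let $B$ be the algorithm of (8) with its reported predictions clipped to $[-1,1]$. Passing to the reduced sequence increases neither $L(U,S)$ nor $V_1(U)$, so the right side of (8) bounds the loss of $B$ there. The first trial costs $1$, and the factor $1-\epsilon$ costs at most $4\epsilon\ell=1$ in total. A repeated example costs nothing.

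There remain the trials with $x_t=x_{t-1}$ and $y_t=-y_{t-1}$, each of which costs $4$. Write $r_t=|y_t-u_t\cdot x_t|$. On such a trial $2\le r_{t-1}+r_t+\|u_t-u_{t-1}\|_1$. Using $2r\le1+r^2$, we get

$$4\le2r_{t-1}^2+2r_t^2+4\|u_t-u_{t-1}\|_1 .$$

These trials thus cost at most $4L(U,S)+4V_1(U)$. Adding the contributions and using $3\ln4\ge4$ gives the bound. ■

### 5.1 An extension to arbitrary comparison classes

Theorem 9 shows that the ball is an optimal constraint set, up to constant factors, for predictors of bounded 1-norm and real outcomes. We now show that it is nearly optimal for every symmetric class, provided the algorithm must tolerate noise and the kernel may be changed. The conclusion is a bound on the factorization norm of the class (see Linial et al., 2007).

**Theorem 12** *Let $|\mathcal X|=N$, and let $\mathcal F$ be a class of real functions on $\mathcal X$ with $0\in\mathcal F=-\mathcal F$. Let $c,R>0$. Suppose a C-GD algorithm $A$ with $w_1=0$ satisfies*

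$$L(A,S)\le c\sum_t(y_t-f(x_t))^2+R$$

*for all $f\in\mathcal F$ and all finite sequences with real outcomes. Then there are a feature map $\psi$ and vectors $u_f$ such that, for all $x$ and $f$,*

$$u_f\cdot\psi(x)=f(x),\qquad\|\psi(x)\|^2\le3,\qquad\|u_f\|^2\le\gamma^2:=(2\log_2N+5)R .$$

By Lemma 7 with $X=2$, C-GD with $\psi$ and the ball of radius $\gamma$ then has loss at most $2L(U,S)+(8+32k)\gamma^2$ against every schedule from $\mathcal F$ with $k$ switches.

**Proof** We first learn each $f$ accurately with a short hypothesis. A sequence consistent with $f$ has loss at most $R$ however long it is, so Lemma 3 gives $I_t\le0$ on all its trials. A single example shows that $|f(x)|\le\sqrt R$.

Let $J=\lceil\log_4N\rceil$ and $a_i=2^{-i}\sqrt R$. In phase $i=1,\dots,J$, present examples $(x,f(x))$ with $|f(x)-w_t(x)|>a_i$ until none remains. Let $v$ and $v'$ be the hypotheses at the two ends of the phase, and let $R_i$ be its loss. The errors of $v$ are at most $2a_i$, so summing (2) over the phase gives

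$$\tfrac12\|v'-v\|^2\le\sum_t2a_i|e_t|\le2R_i .$$

The final hypothesis $v_f\in\Gamma$ therefore has $\|v_f\|\le2\sum_i\sqrt{R_i}\le2\sqrt{JR}$. Its errors are at most $\epsilon=\sqrt{R/N}$. Put $m_f=\frac12(v_f+v_{-f})$ and $g_f=\frac12(v_f-v_{-f})$.

Next we construct the new features. Fix $x$, restart the algorithm, and present $x$ on $T+1$ trials. Use the outcomes $y_t=s_t/\sqrt T$, where $s_t\in\{-1,1\}$ and $s_tw_t(x)\le0$. Then

$$e_t=s_t\big(|w_t(x)|+1/\sqrt T\big).$$

Comparison with the zero function bounds the loss by $Q=2c+R$, while $E=\sum_{t\le T}|e_t|\ge\sqrt T$.

Since $e_ty_t+I_t\le e_tw_{t+1}(x)\le|e_te_{t+1}|$, identity (3) gives

$$\sum_{t\le T}\sigma_t(0)+\tfrac12\|w_{T+1}\|^2\le Q. \tag{9}$$

From $\sigma_t(w_t)\ge0$ we get

$$\|d_t\|^2\le e_t\big(w_{t+1}(x)-w_t(x)\big)\le|e_t|\big(|e_t|+|e_{t+1}|\big).$$

By the Cauchy–Schwarz inequality, the vector $\xi_T=E^{-1}\sum_{t\le T}s_td_t$ satisfies $\|\xi_T\|^2\le2+\sqrt Q/E$. Let $\xi(x)$ be a weak limit of a subsequence of the $\xi_T$ as $T\to\infty$. It does not depend on $f$, and $\|\xi(x)\|^2\le2$.

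Apply (4) with $v=v_{s_tf}=m_f+s_tg_f$ and sum over $t\le T$. With (9) this gives

$$w_{T+1}\cdot m_f+E\,\xi_T\cdot g_f\ge E\big(f(x)-\epsilon\big)-Q .$$

By (9) the vectors $w_{T+1}$ stay bounded. Dividing by $E$ and passing to the limit yields $\xi(x)\cdot g_f\ge f(x)-\epsilon$. The same inequality for $-f$ yields $\xi(x)\cdot g_f\le f(x)+\epsilon$.

The residuals $r_f(x)=f(x)-\xi(x)\cdot g_f$ thus form a vector of $\mathbb R^N$ with $\|r_f\|^2\le R$. Let $\mathbf 1_x$ be the unit vector of $\mathbb R^N$ indexed by $x$, and set $\psi(x)=(\xi(x),\mathbf 1_x)$ and $u_f=(g_f,r_f)$. Then $u_f\cdot\psi(x)=f(x)$, $\|\psi(x)\|^2\le3$, and $\|u_f\|^2\le(4J+1)R\le\gamma^2$. ■

## 6. Conclusion

For real outcomes, no choice of kernel, convex constraint set and constant learning rate removes the factor $n$ from the shifting bound of gradient descent. For binary outcomes the constraint set can do the work of the entropy. In particular, the usual Hadamard problem, whose targets are single coordinates, is easy for constrained gradient descent. It becomes hard once targets close to zero are added.

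Several questions remain. Our lower bound is for the square loss and the explicit gradient step, and it relies on repeating an example. It does not cover implicit updates or independent random examples. We also do not know whether a constant number of outcome values can force linear loss. Finally, the simplex behind Theorem 11 has dimension exponential in $n\ell$, and it would be interesting to obtain the same bound from a polytope as small as that of Theorem 5.

## References

E. Amid and M. K. Warmuth. Winnowing with gradient descent. In *Proc. COLT*, 2020.

M. Dereziński and M. K. Warmuth. The limits of squared Euclidean distance regularization. In *Advances in Neural Information Processing Systems*, pages 2807–2815, 2014.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4):612–625, 2002.

E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Mathematics*, 30:187–189, 1980.

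S. Gupta, J. Moondra, and M. Singh. Block-norm geometries for online mirror descent with sparse losses. arXiv:2602.13177, 2026.

M. Herbster and M. K. Warmuth. Tracking the best linear predictor. *Journal of Machine Learning Research*, 1:281–309, 2001.

J. Kivinen, M. K. Warmuth, and P. Auer. The Perceptron algorithm versus Winnow: linear versus logarithmic mistake bounds when few input variables are relevant. *Artificial Intelligence*, 97:325–343, 1997.

D. Levy and J. C. Duchi. Necessary and sufficient geometries for gradient methods. In *Advances in Neural Information Processing Systems*, 2019.

N. Linial, S. Mendelson, G. Schechtman, and A. Shraibman. Complexity measures of sign matrices. *Combinatorica*, 27(4):439–463, 2007.

N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

C. M. Marcus and R. M. Westervelt. Dynamics of iterated-map neural networks. *Physical Review A*, 40:501–504, 1989.

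A. B. J. Novikoff. On convergence proofs on perceptrons. In *Proc. Symposium on the Mathematical Theory of Automata*, pages 615–622, 1962.

M. K. Warmuth, W. Kotłowski, and E. Amid. A case where a spindly two-layer linear network whips any neural network with a fully connected input layer. arXiv:2010.08625; conference version in *Proc. ALT*, 2021.

M. K. Warmuth and S. V. N. Vishwanathan. Leaving the span. In *Proc. COLT*, 2005.
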